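\documentclass[12pt,leqno]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

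\title{\bf Sub-invariant half-lines and slowly varying evaluations\\ in zero-sum stochastic games\\ with finitely many states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cannarsa, Gaubert, Mendico and Quincampoix analysed the vanishing discount limit of one-player problems by means of sub-invariant half-lines and of a joint Hamiltonian. We determine what these two objects compute in a two-player zero-sum stochastic game with finitely many states, compact action sets and continuous data. Neither need give the limit value. The supremum of the directors of sub-invariant half-lines is the lower limit of the values of the game under stage weights that depend on the past states and whose total variation tends to zero. When the minimizer has finitely many actions, the joint inequality gives the best payoff that a single strategy can secure for all slowly varying weights, deterministic or not, and this is also the best payoff that stationary strategies can secure. Hence a finite stochastic game has a general uniform value, in the sense of Renault and Venel, if and only if both players have stationary $\eps$-optimal strategies for every $\eps>0$. This equivalence fails for compact action sets.
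\end{abstract}

\section{Introduction}

Let $S$ be a finite set of states and let $T:\R^S\to\R^S$ be the Shapley operator
\begin{equation}\label{eq:T}
T_i(z)=\max_{x\in\Delta(A)}\ \min_{b\in B}\ \big(g_i^{xb}+P_i^{xb}z\big)\qquad(i\in S)
\end{equation}
of a zero-sum stochastic game. Here $A$ and $B$ are the action sets of the players Max and Min, $g$ is the stage payoff and $P$ is the transition probability. When $A$ and $B$ are finite, $T^n(0)/n$ and the rescaled discounted values have a common limit $v^*$, the \emph{limit value} \cite{BK}.

For one-player problems, Cannarsa, Gaubert, Mendico and Quincampoix \cite{CGMQ} studied such limits, without any ergodicity assumption, using two objects. The first, which extends a notion of Kohlberg \cite{Koh}, is a \emph{sub-invariant half-line}, that is, a pair $(u,\eta)$ with
\begin{equation}\label{eq:H}
T(u+s\eta)\geq u+(s+1)\eta\qquad\forall s\geq0.
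\end{equation}
They proved that, for concave $T$, every uniform cluster point of the rescaled values equals the supremum of the \emph{directors} $\eta$. The second is a \emph{joint Hamiltonian}, used to obtain rates of convergence, which asks one action to satisfy two inequalities at once. Written in discrete time, for the maximizer, and with an opponent added, the corresponding condition is the \emph{joint inequality}
\begin{equation}\label{eq:J}
\max_{x\in\Delta(A)}\ \min_{b\in B}\ \min\big\{P_i^{xb}\eta-\eta_i\,,\ g_i^{xb}+P_i^{xb}u-u_i-\eta_i\big\}\geq0\qquad(i\in S).
\end{equation}
Let $\eta^H$ and $\eta^J$ be the suprema of $\eta$ over the solutions of \eqref{eq:H} and of \eqref{eq:J}. With one player the two conditions are equivalent. In a finite two-player game one has $\eta^J\leq\eta^H\leq v^*$, and we shall see that both inequalities can be strict. Our question is what the vectors $\eta^H$ and $\eta^J$ then represent.

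The answer involves payoffs of the form $\gamma_\theta=\E\sum_t\theta_tg_t$. The weights $\theta_t\geq0$ have sum one, may depend on the states visited up to stage $t$, and have small total variation $\Var(\theta)$, but they need not decrease. Writing $\sigma$ and $\tau$ for the strategies of Max and Min, we prove that
\begin{align}
\eta^H_i&=\lim_{\delta\to0^+}\ \inf_{\Var(\theta)\leq\delta}\ \sup_\sigma\ \inf_\tau\ \gamma_\theta(i,\sigma,\tau),\label{eq:mainH}\\
\eta^J_i&=\lim_{\delta\to0^+}\ \sup_\sigma\ \inf_{\Var(\theta)\leq\delta}\ \inf_\tau\ \gamma_\theta(i,\sigma,\tau).\label{eq:mainJ}
\end{align}
So half-lines describe a maximizer who is told the weights, and the joint inequality describes one who is not. Formula \eqref{eq:mainH} holds for compact action sets and continuous data (Theorem~\ref{th:H}). Formula \eqref{eq:mainJ} requires in addition that $B$ be finite (Theorem~\ref{th:J}).

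The second formula is our main result. Unlike the first, it remains true when only deterministic weights are allowed, or just averages over long windows of consecutive stages. Moreover, $\eta^J$ is the best mean payoff that Max can guarantee with stationary strategies. Thus, against an opponent with finitely many actions, a player who must perform well on every window gains nothing from a clock or from memory.

Uniformity over deterministic weights of small variation was introduced by Renault and Venel \cite{RV} under the name of \emph{general uniform value}. They proved its existence for several classes of problems, including finite Markov decision processes with partial observation, and Venel and Ziliotto \cite{VZ} extended the latter result to history-dependent weights. For finite two-player games, the theorem of Mertens and Neyman \cite{MN} covers nonincreasing weights. Ziliotto \cite{Zil} gave a sufficient condition on deterministic weights for the convergence of the values, an example in which small variation is not enough, and an absorbing game with no general uniform value. Recently Neyman \cite{Ney} evaluated expected stage payoffs by Banach limits. He observed that stationary $\eps$-optimal strategies, when they exist, are $\eps$-optimal for all Banach limits at once. He also proved that in the Big Match the maximizer can guarantee nothing positive in this sense, nor even for one suitably chosen Banach limit.

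To our knowledge, on the uniform side only this sufficient condition and these counterexamples were available. We obtain the exact guarantee in every finite game, and deduce that the sufficient condition is necessary (Corollary~\ref{cor:GUV}). Assuming the continuum hypothesis, we also find one Banach limit under which the lower value of every finite game is $\eta^J$ (Corollary~\ref{cor:CH}).

The closest earlier reduction to stationary strategies is that of Flesch, Thuijsman and Vrieze \cite{FTV}. They showed that, for the limiting average payoff, an exactly optimal strategy, or more generally a non-improving one, can be replaced up to $\eps$ by a stationary strategy. The strategies considered here are arbitrary. We use their idea of a restricted game in which Max takes no risk, and we reach this situation by letting Min exhaust the risk that Max is prepared to take. We also adapt the theory of easy initial states \cite{TiV,ThV}.

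\medskip
Section~\ref{sec:prelim} contains the assumptions and a comparison principle. Formulas \eqref{eq:mainH} and \eqref{eq:mainJ} are proved in Sections~\ref{sec:H} and~\ref{sec:J}. The examples of Section~\ref{sec:ex} separate $\eta^J$, $\eta^H$ and $v^*$, and show the role of the hypotheses. A lemma on restricted games is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We equip $\R^S$ with the coordinatewise order and the sup-norm, and denote by $e$ the vector with all entries equal to $1$. An \emph{interval} is a nonempty finite set of consecutive elements of $\N=\{1,2,\dots\}$.

\subsection{Assumptions}

Throughout, $S$ is finite, $A$ and $B$ are compact metric spaces, and the payoff $g_i^{ab}\in[0,1]$ and the transition probability $P_i^{ab}=(P_{ij}^{ab})_{j\in S}$ are continuous in $(a,b)$. The game is \emph{finite} if $A$ and $B$ are finite. The sets $\Delta(A)$ and $\Delta(B)$ of Borel probability measures carry the weak$^*$ topology, and $g$ and $P$ are extended to them bilinearly. We write $P_i^{xb}z=\sum_jP_{ij}^{xb}z_j$ and $P_i^{xb}(C)=\sum_{j\in C}P_{ij}^{xb}$. The first notation is also used for $z\in\R^C$ when $P_i^{xb}(C)=1$.

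At stage $t$ the players know the current state $i_t$ and all past states and actions. They choose $a_t$ and $b_t$ simultaneously, Max receives $g_t=g_{i_t}^{a_tb_t}$, and $i_{t+1}$ is drawn from $P_{i_t}^{a_tb_t}$. Given the initial state $i$ and Borel behavior strategies $\sigma,\tau$, we put
\[
\bar g_t(i,\sigma,\tau)=\E_i^{\sigma,\tau}[g_t],\qquad \bar g(i,\sigma,\tau)=\big(\bar g_t(i,\sigma,\tau)\big)_{t\geq1}.
\]
A \emph{stationary} strategy of Max is an element $x=(x_i)$ of $\Delta(A)^S$. A \emph{pure Markov} strategy of Min is a sequence of maps $f_t:S\to B$, prescribing $b_t=f_t(i_t)$.

The operator $T$ is order preserving, commutes with the addition of multiples of $e$, and is nonexpansive. Its recession operator is
\[
\hat T_i(z)=\lim_{s\to\infty}s^{-1}T_i(sz)=\max_{x\in\Delta(A)}\min_{b\in B}P_i^{xb}z.
\]

\begin{definition}
Let $\cH$ and $\cJ$ be the sets of pairs $(u,\eta)\in\R^S\times\R^S$ satisfying \eqref{eq:H} and \eqref{eq:J}, respectively, and let
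\[
\eta^H=\sup\{\eta:(u,\eta)\in\cH\},\qquad\eta^J=\sup\{\eta:(u,\eta)\in\cJ\}.
\]
A \emph{witness} of $(u,\eta)\in\cJ$ is a stationary strategy $x$ such that
\begin{equation}\label{eq:wit}
P_i^{x_ib}\eta\geq\eta_i\quad\text{and}\quad g_i^{x_ib}+P_i^{x_ib}u\geq u_i+\eta_i\qquad\forall i\in S,\ \forall b\in B.
\end{equation}
\end{definition}

A pair belongs to $\cH$ when, for all $i$ and $s\geq0$, some $x\in\Delta(A)$ satisfies
\[
\big(g_i^{xb}+P_i^{xb}u-u_i-\eta_i\big)+s\big(P_i^{xb}\eta-\eta_i\big)\geq0\qquad\forall b\in B.
\]
It belongs to $\cJ$ when $x$ can be chosen independently of $s$. Thus $\cJ\subset\cH$. Equality is clear if $A$ is a singleton, and follows from the minimax theorem if $B$ is a singleton. Since $(0,0)\in\cJ$, and since \eqref{eq:H} implies $T^n(u)\geq u+n\eta$, we have
\begin{equation}\label{eq:order}
0\leq\eta^J\leq\eta^H\leq\liminf_{n\to\infty}T^n(0)/n\leq e.
\end{equation}
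Dividing \eqref{eq:H} by $s$ and letting $s\to\infty$ also gives $\hat T(\eta)\geq\eta$.

\subsection{Evaluations}

An \emph{evaluation} is a sequence $\theta$ of functions $\theta_t=\theta_t(i_1,\dots,i_t)\geq0$ such that $\sum_t\theta_t=1$ along every sequence of states. It is \emph{deterministic} if these functions are constant. We set
\[
\Var(\theta)=\sup_{(i_t)\in S^\N}\Big(\theta_1+\sum_{t\geq1}|\theta_{t+1}-\theta_t|\Big),\qquad
\gamma_\theta(i,\sigma,\tau)=\E_i^{\sigma,\tau}\sum_{t\geq1}\theta_tg_t.
\]
For instance, the average over an interval of length $n$ has variation at most $2/n$. For deterministic $\theta$, $\Var(\theta)$ is within a factor $2$ of the impatience used in \cite{RV,Zil}.

By Dini's theorem on $S^\N$, the remainders $\rho_t=1-\theta_1-\dots-\theta_t$ tend to $0$ uniformly. So $\gamma_\theta$ is a uniform limit of payoffs of finite horizon games, which are solved by backward induction. Hence the game with payoff $\gamma_\theta$ has a value $v_\theta(i)$.

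\begin{proposition}[{\bf Comparison principle}]\label{pr:comp}
Let $\theta$ be an evaluation and let $i\in S$.
\begin{itemize}
\item[$(a)$] If $(u,\eta)\in\cH$, then $v_\theta(i)\geq\eta_i-\|u\|\Var(\theta)$.
\item[$(b)$] If $(u,\eta)\in\cJ$ has witness $x$, then $\gamma_\theta(i,x,\tau)\geq\eta_i-\|u\|\Var(\theta)$ for all $\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(u,\eta)\in\cH$. For all $\alpha,\rho\geq0$ and $j\in S$, there is $\xi\in\Delta(A)$ such that
\[
\alpha\big(g_j^{\xi b}+P_j^{\xi b}u\big)+\rho P_j^{\xi b}\eta\geq\alpha u_j+(\alpha+\rho)\eta_j\qquad\forall b\in B.
\]
This is \eqref{eq:H} with $s=\rho/\alpha$ if $\alpha>0$, and follows from $\hat T(\eta)\geq\eta$ if $\alpha=0$. In case $(b)$ one can always take $\xi=x_j$. Let Max play at stage $t$ the mixed action associated with $(\theta_t,\rho_t,i_t)$. Whatever Min does,
\[
\E\big[\theta_tg_t+\theta_tu_{i_{t+1}}+\rho_t\eta_{i_{t+1}}\big]\geq\E\big[\theta_tu_{i_t}+\rho_{t-1}\eta_{i_t}\big],
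\]
where $\rho_0=1$. Summing over $t\leq N$, we find
\[
\E\sum_{t\leq N}\theta_tg_t\geq\eta_i+\E\Big[\theta_1u_{i_1}+\sum_{t<N}(\theta_{t+1}-\theta_t)u_{i_{t+1}}\Big]-\E\big[\theta_Nu_{i_{N+1}}+\rho_N\eta_{i_{N+1}}\big].
\]
The last expectation tends to $0$, and the previous one is at least $-\|u\|\Var(\theta)$.
\end{proof}

\subsection{Banach limits}

A \emph{Banach limit} is a positive, shift-invariant linear form $L$ on bounded sequences with $L(\one)=1$. These are the translation-invariant charges of \cite{Ney}. They form a weak$^*$ compact set, vanish on finitely supported sequences, and take the same value on a sequence and on its moving averages.

A set $U\subset\N$ is \emph{thick} if it contains arbitrarily long intervals. In that case some Banach limit satisfies $L(\one_U)=1$: take a weak$^*$ cluster point of the averages over longer and longer intervals of $U$.

\section{Sub-invariant half-lines of Shapley operators}\label{sec:H}

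We first show that part $(a)$ of the comparison principle is sharp.

\begin{theorem}[{\bf Characterization of $\eta^H$}]\label{th:H}
For every $i\in S$,
\[
\eta^H_i=\lim_{\delta\to0^+}\ \inf\{v_\theta(i):\Var(\theta)\leq\delta\},
\]
where $\theta$ ranges over all evaluations, not necessarily deterministic.
\end{theorem}

The proof uses two lemmas. The first is the classical theorem of Mills \cite{Mil} on the derivative of the value, see also \cite{RS}.

\begin{lemma}\label{le:mills}
For all $z,\eta\in\R^S$, the vector $T(z+s\eta)-s\hat T(\eta)$ converges as $s\to\infty$.
\end{lemma}

\begin{proof}
Fix $i$. Let $X^*$ and $Y^*$ be the sets of optimal mixed actions in the game with payoff $P_i^{xy}\eta$, and let $r(x,y)=g_i^{xy}+P_i^{xy}z$. If $x_s$ is optimal in $T_i(z+s\eta)$, then
\[
T_i(z+s\eta)-s\hat T_i(\eta)\leq\min_{y\in Y^*}r(x_s,y),
\]
and all cluster points of $x_s$ belong to $X^*$. So the upper limit of the left-hand side is at most $\max_{X^*}\min_{Y^*}r$. Symmetrically, its lower limit is at least $\min_{Y^*}\max_{X^*}r$, which is no smaller.
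\end{proof}

The second lemma passes from an iterate of $T$ to $T$ itself. The maximum of iterates is taken from \cite[Section~7]{CGMQ}, and Lemma~\ref{le:mills} replaces the concavity used there.

\begin{lemma}\label{le:straight}
Let $\zeta\in\R^S$ and $n\geq1$. If $T^n(s\zeta)\geq(s+n)\zeta$ for all $s\geq0$, then $\zeta\leq\eta^H$.
\end{lemma}

\begin{proof}
For $s\geq n$, let $h(s)=\max_{0\leq k<n}T^k((s-k)\zeta)$. Then
\[
T(h(s))\geq\max_{1\leq k\leq n}T^k((s+1-k)\zeta)\geq h(s+1),
\]
because the term $k=n$ is at least $(s+1)\zeta$. By Lemma~\ref{le:mills} and nonexpansiveness, the class of curves of the form $u+s\eta+o(1)$, as $s\to\infty$, is stable under $T$. It is also stable under finite maxima. Hence $h(s)=u+s\eta+o(1)$ for some $u$ and some $\eta\geq\zeta$.

Given $\eps>0$, there is therefore $s_0$ such that $T(u+s\eta)\geq u+(s+1)\eta-\eps e$ for $s\geq s_0$. This says that $(u+s_0\eta,\eta-\eps e)\in\cH$. So $\zeta-\eps e\leq\eta^H$.
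\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:H}]
The limit exists by monotonicity, and it is at least $\eta_i^H$ by Proposition~\ref{pr:comp}.

Fix $n$, and let $\Theta_n$ be the set of evaluations which, along every sequence of states, are constant on each block $\{kn+1,\dots,(k+1)n\}$. The values taken on the successive blocks have sum $1/n$, so $\Var(\theta)\leq2/n$ on $\Theta_n$. Put $\zeta_i=\inf_{\theta\in\Theta_n}v_\theta(i)$. It suffices to show that $\zeta\leq\eta^H$.

Let $\eps>0$. An evaluation may depend on the initial state, so a single $\theta\in\Theta_n$ satisfies $v_\theta\leq\zeta+\eps e$. For $s\geq0$, define $\theta'\in\Theta_n$ by
\[
\theta'_t=\frac1{s+n}\quad(t\leq n),\qquad\theta'_{n+t}=\frac s{s+n}\,\theta_t(i_{n+1},\dots,i_{n+t})\quad(t\geq1).
\]
Min can play optimally in the $n$-stage game with terminal payoff $sv_\theta$, and then almost optimally for $\theta$. Therefore
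\[
(s+n)\zeta\leq(s+n)v_{\theta'}\leq T^n(sv_\theta)\leq T^n(s\zeta)+s\eps e.
\]
Let $\eps\to0$ and apply Lemma~\ref{le:straight}.
\end{proof}

Super-invariant half-lines are defined by reversing the inequality in \eqref{eq:H}. Applying Theorem~\ref{th:H} also to the game with the players exchanged and payoff $1-g$, we get the following.

\begin{corollary}
The values $v_\theta(i)$ converge as $\Var(\theta)\to0$, over all evaluations, if and only if the supremum of the directors of sub-invariant half-lines and the infimum of the directors of super-invariant half-lines agree at $i$.
\end{corollary}

\begin{remark}
For $n=1$, the hypothesis of Lemma~\ref{le:straight} is a sub-harmonicity condition of the kind used by Rosenberg and Sorin \cite{RS}, in which there is no base point $u$. Conversely, if $(u,\eta)\in\cH$, then $\zeta=\eta-2\|u\|e/n$ satisfies this hypothesis. So allowing a base point gives the same supremum as allowing iterates of $T$.
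\end{remark}

\section{The joint inequality}\label{sec:J}

In this section $B$ is finite.

\subsection{Characterization of the stationary guarantee}

\begin{theorem}[{\bf Characterization of $\eta^J$}]\label{th:J}
Assume that $B$ is finite and let $i\in S$. Then $\eta_i^J$ is equal to each of the following numbers:
\begin{itemize}
\item[$(a)$] $\displaystyle\sup_{x\in\Delta(A)^S}\ \lim_{n\to\infty}\ \inf_\tau\ \frac1n\sum_{t=1}^n\bar g_t(i,x,\tau)$;
\item[$(b)$] $\displaystyle\lim_{\delta\to0^+}\ \sup_\sigma\ \inf_{\Var(\theta)\leq\delta}\ \inf_\tau\ \gamma_\theta(i,\sigma,\tau)$, where $\theta$ ranges either over all evaluations or over deterministic ones;
\item[$(c)$] $\displaystyle\sup_\sigma\ \sup_{n\geq1}\ \inf_{m\geq0}\ \inf_\tau\ \frac1n\sum_{t=m+1}^{m+n}\bar g_t(i,\sigma,\tau)$;
\item[$(d)$] $\displaystyle\sup_\sigma\ \inf_L\ \inf_\tau\ L\big(\bar g(i,\sigma,\tau)\big)$, where $L$ ranges over Banach limits.
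\end{itemize}
In $(b)$, $(c)$ and $(d)$, one may restrict $\tau$ to pure Markov strategies.
\end{theorem}

Against a stationary strategy Min faces a finite Markov decision process, for which the usual definitions of the optimal mean payoff agree \cite{Bla}. So $(a)$ is the best mean payoff guaranteed by stationary strategies. In a finite game, Max has stationary $\eps$-optimal strategies from $i$ for all $\eps>0$ exactly when this number is $v_i^*$.

Following \cite{RV,Zil}, we call $\ell$ the \emph{general uniform value} at $i$ if, for every $\eps>0$, there are strategies $\sigma^*,\tau^*$ and $\delta>0$ such that
\[
\gamma_\theta(i,\sigma^*,\tau)\geq\ell-\eps\quad\text{and}\quad\gamma_\theta(i,\sigma,\tau^*)\leq\ell+\eps
\]
for all $\sigma,\tau$ and all deterministic $\theta$ with $\Var(\theta)\leq\delta$.

\begin{corollary}\label{cor:GUV}
A finite game has a general uniform value at $i$ if and only if, for every $\eps>0$, both players have stationary strategies that are $\eps$-optimal from $i$ for the mean payoff.
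\end{corollary}

\begin{proof}
Ces\`aro means show that $\ell$ can only be $v_i^*$. By the equality of $(a)$ and $(b)$, the strategies $\sigma^*$ exist for $\ell=v_i^*$ and all $\eps$ if and only if $(a)$ equals $v_i^*$. Now exchange the players.
\end{proof}

The substance of Theorem~\ref{th:J} is the construction of a reply to an arbitrary strategy of Max.

\begin{theorem}\label{th:reply}
Assume that $B$ is finite and let $\eps>0$. There is a constant $c$ with the following property. For every state $i$, every strategy $\sigma$ and every thick set $U$, there are a pure Markov strategy $\tau$ and a thick set $U'\subset U$ such that
\begin{equation}\label{eq:reply}
\sum_{t\in I}\bar g_t(i,\sigma,\tau)\leq|I|\,(\eta_i^J+2\eps)+c\qquad\text{for every interval }I\subset U'.
\end{equation}
Moreover, $L(\bar g(i,\sigma,\tau))\leq\eta_i^J+2\eps$ for every Banach limit $L$ with $L(\one_{U'})=1$.
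\end{theorem}

We prove this in the next two subsections, after deriving Theorem~\ref{th:J} from it.

\begin{proof}[Proof of Theorem~\ref{th:J}]
Let $x$ be a witness of $(u,\eta)\in\cJ$. By Proposition~\ref{pr:comp}, $x$ secures $\eta_i-\|u\|\Var(\theta)$ for every evaluation, and in particular $\eta_i-2\|u\|/n$ on average over every interval of length $n$. So all the numbers listed are at least $\eta_i^J$.

For stationary $x$, the map $T^x_j(z)=\min_b(g_j^{x_jb}+P_j^{x_jb}z)$ is piecewise affine and nonexpansive. Kohlberg's theorem \cite{Koh} states that such a map has an invariant half-line: $T^x(u+s\eta)=u+(s+1)\eta$ for some $u,\eta$ and all $s\geq0$. Taking $s=0$ and $s\to\infty$ shows that $(u,\eta)\in\cJ$, with witness $x$. The limit in $(a)$ is the $i$th coordinate of $\lim_n(T^x)^n(0)/n=\eta$, so it is at most $\eta_i^J$.

Finally, apply Theorem~\ref{th:reply} with $U=\N$. Its last assertion bounds $(d)$ by $\eta_i^J+2\eps$. Averages over long intervals of $U'$ give the same bound for $(b)$. Cutting these intervals into pieces of length $n$ gives it for $(c)$.
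\end{proof}

\subsection{Properties of $\eta^J$}

To lighten the notation we write $\beta=\eta^J$.

\begin{lemma}\label{le:directed}
For every $\kappa>0$ there is $(u,\eta)\in\cJ$ with $\eta\geq\beta-\kappa e$.
\end{lemma}

\begin{proof}
Let $(u,\eta),(u',\eta')\in\cJ$. Replacing $u$ and $u'$ by $u+s\eta$ and $u'+s\eta'$, with $s\geq0$, preserves \eqref{eq:wit}. Taking $s$ large, we may thus assume that at each state $i$ one of the pairs $(u_i,\eta_i)$, $(u_i',\eta_i')$ dominates the other in both coordinates. Using at $i$ the witness of a dominating pair, we see that $(\max(u,u'),\max(\eta,\eta'))\in\cJ$. The lemma follows since $S$ is finite.
\end{proof}

The next lemma expresses the maximality of $\beta$. Its lexicographic form is familiar from multichain decision processes \cite{DF}.

\begin{lemma}\label{le:max}
There do not exist a nonempty set $D\subset S$, a vector $w\in\R^D$ and mixed actions $x_i$, $i\in D$, such that every $(i,b)\in D\times B$ satisfies one of the conditions
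\begin{itemize}
\item[$(i)$] $P_i^{x_ib}\beta>\beta_i$;
\item[$(ii)$] $P_i^{x_ib}\beta=\beta_i$, \ $P_i^{x_ib}(D)=1$ \ and \ $g_i^{x_ib}+P_i^{x_ib}w>w_i+\beta_i$.
\end{itemize}
In particular,
\begin{equation}\label{eq:super}
\min_{b\in B}P_i^{xb}\beta\leq\beta_i\qquad\forall i\in S,\ \forall x\in\Delta(A).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that they exist. As $B$ is finite, there is $\kappa>0$ such that all the strict inequalities hold with a margin larger than $2\kappa$. Take $(u,\eta)\in\cJ$ with $\beta-\kappa e\leq\eta\leq\beta$. Adding a constant to $w$, we may assume that $w\geq u$ on $D$. Define
\[
(u'_i,\eta'_i)=(w_i,\beta_i+\kappa)\quad(i\in D),\qquad(u'_i,\eta'_i)=(u_i,\eta_i)\quad(i\notin D),
\]
and complete $x$ outside $D$ by a witness of $(u,\eta)$.

Since $u'\geq u$ and $\eta'\geq\eta$, the pair $(u',\eta')$ satisfies both inequalities \eqref{eq:wit} when $i\notin D$. It also satisfies them in case $(ii)$. In case $(i)$ we have $P_i^{x_ib}\eta'\geq P_i^{x_ib}\beta-\kappa>\eta_i'$. Hence $(u'+s\eta',\eta')\in\cJ$ for large $s$. This is impossible, because $\eta'>\beta$ on $D$.

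Taking $D=\{i\}$ gives \eqref{eq:super}.
\end{proof}

We call $x\in\Delta(A)$ \emph{safe} at $i$ if $P_i^{xb}\beta\geq\beta_i$ for all $b$, and we call $b$ \emph{tight} against $x$ at $i$ if $P_i^{xb}\beta=\beta_i$. By \eqref{eq:super}, every safe mixed action admits a tight reply. Let $\Lambda_i$ be the finite family of affine functions
\[
x\mapsto P_i^{xb}\beta-\beta_i,\qquad x\mapsto P_{ij}^{xb}\qquad(b\in B,\ j\in S).
\]
A \emph{face} at $i$ is a nonempty set consisting of all the mixed actions that are safe at $i$ and at which some given subfamily of $\Lambda_i$ vanishes. Faces are compact and convex, and there are finitely many of them.

The following lemma is proved in the appendix. It says that if Max plays safely and tight replies never leave $D$, then on some part of $D$ Min can keep the state inside and hold the mean payoff close to $\beta$ or below.

\begin{lemma}\label{le:trap}
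For every $\eps>0$ there is $c\geq0$ with the following property. Let $D\subset S$ be nonempty and let $X_i$ be a face at $i$, for each $i\in D$. For $i\in C\subset D$, put
\[
K_i(C)=\big\{b\in B:\ P_i^{xb}\beta=\beta_i\ \text{ and }\ P_i^{xb}(C)=1\ \text{ for all }x\in X_i\big\}.
\]
Assume that, for each $i\in D$, every $b$ that is tight against all of $X_i$ belongs to $K_i(D)$. Then there are a nonempty $C\subset D$ and $z\in[0,c]^C$ such that, for all $i\in C$ and $x\in X_i$, some $b\in K_i(C)$ satisfies
\begin{equation}\label{eq:z}
g_i^{xb}+P_i^{xb}z\leq z_i+\beta_i+\eps.
\end{equation}
\end{lemma}

\subsection{Construction of the reply}

We first record, as a point of a compact space, how a strategy of Max responds to pure Markov play. Call the elements of the finite set $B^S$ \emph{rules}, and finite sequences of rules \emph{words}. A \emph{tree} is a family $\pi=(\pi_\omega)$ of probability measures on $S\times A$, indexed by words, such that
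\begin{equation}\label{eq:tree}
\pi_{\omega f}(\{j\}\times A)=\int P_{ij}^{a\,f(i)}\,\pi_\omega(di,da)
\end{equation}
for every word $\omega$, rule $f$ and state $j$. An initial state and a strategy $\sigma$ define a tree: $\pi_{f_1\cdots f_t}$ is the law of $(i_{t+1},a_{t+1})$ when Min uses $f_1,\dots,f_t$ in the first $t$ stages. Condition \eqref{eq:tree} is closed, so the set of trees is compact and metrizable for the product of the weak$^*$ topologies.

We denote by $\pi\omega$ the subtree given by $(\pi\omega)_{\omega'}=\pi_{\omega\omega'}$. Let $p_i(\pi)=\pi_\varnothing(\{i\}\times A)$, where $\varnothing$ is the empty word. If $p_i(\pi)>0$, we say that $\pi$ \emph{charges} $i$, and we let $x_i(\pi)\in\Delta(A)$ be the conditional law of the action given $i$ under $\pi_\varnothing$. By \eqref{eq:tree},
\begin{equation}\label{eq:step}
\sum_jp_j(\pi f)\,z_j=\sum_{i\text{ charged by }\pi}p_i(\pi)\,P_i^{x_i(\pi)\,f(i)}z\qquad(z\in\R^S).
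\end{equation}
Finally, for $\omega=f_1\cdots f_N$ and $1\leq t\leq N$, set
\[
\Phi(\pi)=\sum_ip_i(\pi)\beta_i,\qquad G_t(\pi,\omega)=\int g_i^{a\,f_t(i)}\,\pi_{f_1\cdots f_{t-1}}(di,da).
\]
For the tree of a strategy, $G_t$ is the expected payoff at stage $t$. The maps $p_i$, $\Phi$, $G_t(\cdot,\omega)$ and $\pi\mapsto\pi\omega$ are continuous.

The next proposition produces one window of low payoffs, at the price of an arbitrarily small increase of $\Phi$.

\begin{proposition}\label{pr:window}
Let $\eps>0$ and let $c$ be given by Lemma~\ref{le:trap}. For every tree $\bar\pi$, every $\psi>\Phi(\bar\pi)$ and every $n\geq1$, there is a word $\omega$, of some length $N\geq n$, such that
\begin{equation}\label{eq:window}
\Phi(\bar\pi\omega)<\psi\quad\text{and}\quad\sum_{t\in I}G_t(\bar\pi,\omega)<|I|\,(\psi+\eps)+c
\end{equation}
for every interval $I\subset\{N-n+1,\dots,N\}$.
\end{proposition}

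\begin{proof}
\underline{Step 1: exhausting the risk.} Let $\cR$ be the closure of the set of subtrees of $\bar\pi$. It is compact and stable under all the maps $\pi\mapsto\pi f$. Let $\varphi<\psi$ be the minimum of $\Phi$ on $\cR$, and let $\cM_0$ be the set of minimizers.

If $\pi\in\cM_0$ charges $i$, then $x_i(\pi)$ is safe at $i$. Otherwise, choose $f(i)$ with $P_i^{x_i(\pi)f(i)}\beta<\beta_i$, and use \eqref{eq:super} at the other charged states. Then \eqref{eq:step} gives $\Phi(\pi f)<\varphi$, a contradiction. By \eqref{eq:step} again, $\pi f\in\cM_0$ whenever $f(i)$ is tight against $x_i(\pi)$ at every charged state.

\smallskip
\underline{Step 2: moving all the mass to states where Min can hold the payoff down.} A \emph{configuration} consists of a nonempty compact set $\cM\subset\cM_0$, a set $Q\subset S$, nonempty sets $K_i\subset B$ for $i\in Q$, and a vector $z\in[0,c]^Q$, such that every $\pi\in\cM$ has the following two properties.
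\begin{itemize}
\item[(C1)] If $\pi$ charges $i\in Q$ and $x=x_i(\pi)$, then every $b\in K_i$ is tight against $x$ and satisfies $P_i^{xb}(Q)=1$, and at least one $b\in K_i$ satisfies \eqref{eq:z}.
\item[(C2)] We have $\pi f\in\cM$ for every rule $f$ that is \emph{admissible} for $\pi$. This means that $f(i)\in K_i$ for all $i\in Q$, and that $f(i)$ is tight against $x_i(\pi)$ for all charged $i\notin Q$.
\end{itemize}
By Step 1, $\cM=\cM_0$ and $Q=\varnothing$ form a configuration. Choose a configuration in which $Q$ has maximal cardinality, and put $p_Q=\sum_{i\in Q}p_i$. If $f$ is admissible for $\pi\in\cM$, then
\begin{equation}\label{eq:mass}
p_Q(\pi f)=p_Q(\pi)+\sum_{i\notin Q,\ i\text{ charged}}p_i(\pi)\,P_i^{x_i(\pi)\,f(i)}(Q)\ \geq\ p_Q(\pi).
\end{equation}
So we still have a configuration after replacing $\cM$ by the set of maximizers of $p_Q$ on $\cM$. We may therefore assume that $p_Q$ is constant on $\cM$.

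We claim that this constant is $1$. Suppose not. Then the set $D$ of states outside $Q$ that are charged by some tree of $\cM$ is nonempty. For $i\in D$, consider the mixed actions $x_i(\pi)$, where $\pi\in\cM$ charges $i$. They are safe. Let $X_i$ be the face defined by those functions of $\Lambda_i$ that vanish at all of them.

We check the assumption of Lemma~\ref{le:trap}. Let $i\in D$, let $b$ be tight against all of $X_i$, and let $\pi\in\cM$ charge $i$. Since safe mixed actions admit tight replies, there is a rule $f$ admissible for $\pi$ with $f(i)=b$. As $\pi f\in\cM$, the probability $P_i^{x_i(\pi)b}$ is carried by $D\cup Q$. It gives no mass to $Q$, by \eqref{eq:mass} and the constancy of $p_Q$. Thus, for $j\notin D$, the function $x\mapsto P_{ij}^{xb}$ vanishes at all the $x_i(\pi)$, hence on $X_i$. This shows that $b\in K_i(D)$.

Lemma~\ref{le:trap} now provides a nonempty $C\subset D$ and a vector in $[0,c]^C$. Add $C$ to $Q$, put $K_i=K_i(C)$ for $i\in C$, extend $z$ by this vector, and keep $\cM$. Property (C1) holds at the new states because $x_i(\pi)\in X_i$. Property (C2) is preserved because every rule that is admissible now was admissible before. This contradicts the maximality of $Q$ and proves the claim.

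\smallskip
\underline{Step 3: the window.} Pick $\pi^0\in\cM$. For $t=1,\dots,n$, all the states charged by $\pi^{t-1}$ lie in $Q$. By (C1), there is a rule $f_t$ admissible for $\pi^{t-1}$ such that \eqref{eq:z} holds at each of them, with $x=x_i(\pi^{t-1})$ and $b=f_t(i)$. Put $\pi^t=\pi^{t-1}f_t\in\cM$. Let $Z(\pi)=\sum_{i\in Q}p_i(\pi)z_i\in[0,c]$. Averaging \eqref{eq:z} over the states gives
\[
G_t(\pi^0,f_1\cdots f_n)\leq\varphi+\eps+Z(\pi^{t-1})-Z(\pi^t).
\]
Hence
\[
\Phi(\pi^0f_1\cdots f_n)=\varphi<\psi,\qquad\sum_{t\in I}G_t(\pi^0,f_1\cdots f_n)<|I|\,(\psi+\eps)+c
\]
for all intervals $I\subset\{1,\dots,n\}$. These finitely many strict inequalities remain true in a neighborhood of $\pi^0$. Since $\pi^0\in\cR$, this neighborhood contains a subtree $\bar\pi\omega'$. The word $\omega=\omega'f_1\cdots f_n$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reply}]
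Let $\pi$ be the tree defined by $i$ and $\sigma$, and let $\psi=\beta_i+\eps$. We construct words $\omega_0=\varnothing,\omega_1,\omega_2,\dots$, each extending the previous one, such that $\Phi(\pi\omega_n)<\psi$. This holds for $n=0$, as $\Phi(\pi)=\beta_i$.

Suppose that $\omega_{n-1}$ is given. By \eqref{eq:super} and \eqref{eq:step}, we can continue it into an infinite sequence of rules along which $\Phi$ no longer increases. Let $\pi^m$ be the subtree of $\pi$ reached after the first $m$ rules of this sequence. For each $k$, choose $m_k$ larger than the length of $\omega_{n-1}$ and such that $\{m_k+1,\dots,m_k+k\}\subset U$. Let $\bar\pi$ be a cluster point of $(\pi^{m_k})_k$. Then $\Phi(\bar\pi)<\psi$, so Proposition~\ref{pr:window} yields a word $\omega$ of length $N$.

Conditions \eqref{eq:window} are open in $\bar\pi$, so they hold for $\pi^{m_k}$ for some $k\geq N$. Let $\omega_n$ consist of the first $m_k$ rules of the sequence, followed by $\omega$. Let $I_n\subset U$ be the set of the last $n$ positions of $\omega_n$.

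The words $\omega_n$ define a pure Markov strategy $\tau$, and $U'=\bigcup_nI_n$ is thick. The intervals $I_n$ are disjoint and not adjacent, so every interval contained in $U'$ lies in one of them. Thus \eqref{eq:reply} follows from \eqref{eq:window}.

Suppose that $L(\one_{U'})=1$, and fix $k$. By shift invariance, $L$ also gives mass $1$ to the set of $t$ such that $\{t,\dots,t+k-1\}\subset U'$. Applying $L$ to the moving averages of length $k$, we get $L(\bar g(i,\sigma,\tau))\leq\beta_i+2\eps+c/k$. Let $k\to\infty$.
\end{proof}

\subsection{A single Banach limit}

In Theorem~\ref{th:J}~$(d)$ the Banach limit depends on the game and on $\sigma$. The freedom to choose $U$ in Theorem~\ref{th:reply} removes this dependence, under a set-theoretic assumption.

\begin{corollary}\label{cor:CH}
Assume the continuum hypothesis. There is a Banach limit $L$ such that, in every finite game and at every state $i$,
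\[
\sup_\sigma\inf_\tau L\big(\bar g(i,\sigma,\tau)\big)=\eta_i^J.
\]
A finite game evaluated by this $L$ has a value at $i$ if and only if both players have stationary $\eps$-optimal strategies from $i$ for the mean payoff, for every $\eps>0$.
\end{corollary}

\begin{proof}
Up to relabelling, there are continuum many quadruples made of a finite game, a state, a strategy of Max and a rational $\eps>0$. Index them by the countable ordinals $\alpha$. We construct thick sets $U_\alpha$ such that $U_\alpha\setminus U_{\alpha'}$ is finite for $\alpha'<\alpha$.

At step $\alpha$, list $\N$ and the earlier sets as $V_1,V_2,\dots$, with repetitions if necessary. Each $V_1\cap\dots\cap V_n$ contains one of these sets up to a finite set, so it contains an interval of length $n$. The union $U$ of these intervals is thick, and $U\setminus V_n$ is finite for every $n$. Let $U_\alpha\subset U$ be the set given by Theorem~\ref{th:reply} for the quadruple of index $\alpha$.

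The sets $\{L:L(\one_{U_\alpha})=1\}$ are nonempty, compact and nonincreasing in $\alpha$, so they have a common element $L$. By Theorem~\ref{th:reply}, the lower value under $L$ is at most $\eta_i^J$, and by Theorem~\ref{th:J}~$(d)$ it is at least $\eta_i^J$. Applied to the game with the players exchanged and payoff $1-g$, this shows that the upper value is the stationary guarantee of Min. Since $v_i^*$ lies between the two guarantees, the last assertion follows.
\end{proof}

\begin{remark}
For the Big Match, Neyman \cite[Theorem~10]{Ney} constructs a Banach limit with lower value $0$ without the continuum hypothesis. We do not know whether this hypothesis can be removed from Corollary~\ref{cor:CH}. It is used nowhere else in this paper.
\end{remark}

\section{Examples}\label{sec:ex}

Below, $0^*$ and $1^*$ are absorbing states with payoffs $0$ and $1$. Every $(u,\eta)\in\cH$ satisfies $\eta_{0^*}\leq0$.

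\begin{example}[$\eta^J\neq\eta^H$]
The Big Match \cite{BF} has one nonabsorbing state $o$, with matrix
\[
\begin{pmatrix}0&1\\1^*&0^*\end{pmatrix},
\]
where Max chooses the row. For $(\eta_o,\eta_{0^*},\eta_{1^*})=(1/2,0,1)$ we have
\[
T_o(s\eta)=\val\begin{pmatrix}s/2&1+s/2\\1+s&0\end{pmatrix}=\frac{s+1}2,
\]
so $s\mapsto s\eta$ is an invariant half-line and $\eta^H_o=v_o^*=1/2$. Now let $(u,\eta)\in\cJ$. If its witness plays the second row with positive probability, the first inequality in \eqref{eq:wit}, for the second column, gives $\eta_o\leq0$. Otherwise the second inequality, for the first column, gives $\eta_o\leq0$. Hence $\eta^J_o=0$, and Theorem~\ref{th:J}~$(d)$ reduces in this game to \cite[Proposition~9]{Ney}.\qed
\end{example}

\begin{example}[$\eta^H\neq v^*$]\label{ex:gap}
Take the states $0,1,0^*,1^*$, with payoff $k$ in state $k\in\{0,1\}$. Each player chooses between \emph{stay} and \emph{go}. From state $k$, the play remains in $k$ if both stay, moves to $1-k$ if exactly one goes, and is absorbed in $k^*$ if both go. This is a known game, with $v_0^*=v_1^*=1/2$; see \cite{Vig} and \cite[Section~2.3]{Zil}, where a variant of it serves as a counterexample for deterministic evaluations. We show that $\eta_0^H=\eta_1^H=0$.

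Let $(u,\eta)\in\cH$. If $\eta_0<\eta_1$, then by going with a small positive probability in state $1$, Min obtains $\hat T_1(\eta)<\eta_1$, which is impossible. So $\eta_1\leq\eta_0$. Suppose that $\eta_0>0$, and let Min go with probability $s^{-1/2}$ in state $0$. Considering the two actions of Max, we find
\[
T_0(u+s\eta)\leq s\eta_0+\max\big\{u_0+2\|u\|s^{-1/2},\ \|u\|-s^{1/2}\eta_0\big\}.
\]
For large $s$ this is less than $u_0+(s+1)\eta_0$, a contradiction. Thus the characterization of the limit value in \cite{CGMQ} does not extend to finite two-player games.\qed
\end{example}

\begin{example}[Deterministic evaluations do not suffice in Theorem~\ref{th:H}]
Add to Example~\ref{ex:gap} a state $o$ with payoff $1/2$, from which the play moves to $0$ or $1$ with equal probabilities. The game is unchanged when one exchanges the players, replaces $g$ by $1-g$, and exchanges the labels $0$ and $1$. Hence $v_\theta(o)=1/2$ for every deterministic $\theta$. On the other hand, every director satisfies $\eta_o\leq(\eta_0+\eta_1)/2\leq0$, so $\eta^H_o=0$.\qed
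\end{example}

\begin{example}[Theorem~\ref{th:J} and Corollary~\ref{cor:GUV} fail for compact action sets]
Keep the states and payoffs of Example~\ref{ex:gap}, and let $A=B=[0,1/2]$. From state $1$, the play moves to $0$ with probability $b$ and to $1^*$ with probability $b^2$. From state $0$, it moves to $1$ with probability $a$ and to $0^*$ with probability $a^3$. Otherwise the state does not change. The initial state is $1$.

If $(u,\eta)\in\cJ$, small values of $b$ give $\eta_1\leq\eta_0$. If $\eta_0>0$, the first inequality in \eqref{eq:wit} forces $a=0$ in state $0$, and the second then gives $\eta_0\leq0$. So $\eta_1^J=0$.

Stationary strategies also guarantee only $0$. Indeed, let Min play a constant $b>0$. Each visit to state $1$ ends in $1^*$ with probability at most $b$. Each visit to state $0$ ends in $0^*$, or lasts forever, with a positive probability that does not depend on $b$. So the mean payoff tends to $0$ with $b$.

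Nevertheless the general uniform value exists and equals $1$. Fix $\eps\in(0,1/2]$. Whenever the play enters state $0$ after an action $b$ of Min, let Max play $a=\sqrt{\eps b}$ until it leaves that state. Call this strategy $\sigma$, and fix any $\tau$. Put $\xi_t=b_t\one_{\{i_t=1\}}$, with $\xi_t=0$ for $t\leq0$. The probability of reaching $1^*$ is $\sum_t\E\xi_t^2$, so this sum is at most $1$. A visit to state $0$ ends in $0^*$ with probability at most $a^2=\eps b$. Hence $0^*$ is reached with probability at most $\eps\sum_t\E\xi_t^2\leq\eps$.

Since $a^2(1-a)^{k-1}\leq(k-1)^{-2}$ for $k\geq2$, we have for every $K\geq2$
\[
\Prob(i_t=0)\leq\sum_{k\geq1}\E\Big[\xi_{t-k}\big(1-\sqrt{\eps\xi_{t-k}}\big)^{k-1}\Big]\leq\sum_{k=1}^K\E\xi_{t-k}+\frac1{\eps(K-1)}.
\]
For deterministic $\theta$, the Cauchy--Schwarz inequality gives $\sum_t\theta_t\E\xi_{t-k}\leq(\sum_t\theta_t^2)^{1/2}\leq\Var(\theta)^{1/2}$. Therefore
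\[
\gamma_\theta(1,\sigma,\tau)\geq1-\eps-\frac1{\eps(K-1)}-K\Var(\theta)^{1/2}.
\]
Choosing first $K$ large and then $\Var(\theta)$ small makes this at least $1-2\eps$.\qed
\end{example}

\section{Appendix: restricted games}

We prove Lemma~\ref{le:trap}. As in the theory of easy initial states \cite{TiV,ThV}, the idea is to look at the states where a restricted game has its smallest value. Only cluster points of discounted values are used, so $A$ need not be finite.

\begin{proof}[Proof of Lemma~\ref{le:trap}]
There are finitely many choices of $D$ and of the faces, and \eqref{eq:z} is unaffected when a constant is added to $z$. So it is enough to fix $D$, the $X_i$ and $\eps$, and to find $C$ and $z\in\R^C$ without any bound on $z$.

Call $x\in X_i$ \emph{generic} if every function of $\Lambda_i$ that vanishes at $x$ vanishes on all of $X_i$. These finitely many functions are affine and nonnegative on the convex set $X_i$, so generic points exist and are dense in $X_i$. If $x$ is generic, then $b\in K_i(C)$ as soon as $b$ is tight against $x$ and $P_i^{xb}(C)=1$.

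Let $C\subset D$ be nonempty, with $K_i(C)\neq\varnothing$ for all $i\in C$. Define a nonexpansive map $R^C:\R^C\to\R^C$ by
\[
R_i^C(z)=\max_{x\in X_i}\ \min_{b\in K_i(C)}\big(g_i^{xb}-\beta_i+P_i^{xb}z\big).
\]
We call such a set $C$ a \emph{trap} if no $w\in\R^C$ satisfies $R_i^C(w)>w_i$ for all $i\in C$. If it is not a trap, then by density there are $w\in\R^C$, $\kappa>0$ and generic $x_i\in X_i$ with
\begin{equation}\label{eq:nottrap}
g_i^{x_ib}-\beta_i+P_i^{x_ib}w\geq w_i+\kappa\qquad\forall i\in C,\ \forall b\in K_i(C).
\end{equation}

The set $D$ is a trap. Indeed, by assumption, $K_i(D)$ is the set of tight replies to any generic element of $X_i$. It is therefore nonempty, and \eqref{eq:nottrap} with $C=D$ would contradict Lemma~\ref{le:max}.

Let $C$ be a trap that is minimal for inclusion. For $\lambda>0$, the contraction principle gives $z^\lambda\in\R^C$ with
\begin{equation}\label{eq:disc}
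R^C(z^\lambda)=z^\lambda+\lambda z^\lambda,
\end{equation}
and $\|\lambda z^\lambda\|\leq\|R^C(0)\|\leq1$. Let $\lambda\to0$ along a sequence such that $\lambda z^\lambda\to\chi$. As $C$ is a trap, each $z^\lambda$ has a nonpositive coordinate, so $\min\chi\leq0$. Multiplying \eqref{eq:disc} by $\lambda$ and passing to the limit, we get
\begin{equation}\label{eq:chi}
\max_{x\in X_i}\ \min_{b\in K_i(C)}P_i^{xb}\chi=\chi_i\qquad(i\in C).
\end{equation}
Let $C'\subset C$ be the set where $\chi$ is minimal. We show that $C'$ is a trap.

First, let $i\in C'$ and let $x\in X_i$ be generic. By \eqref{eq:chi}, some $b\in K_i(C)$ satisfies $P_i^{xb}\chi\leq\min\chi$. Then $P_i^{xb}(C')=1$, so $K_i(C')\neq\varnothing$.

Next, suppose that \eqref{eq:nottrap} holds for $C'$. Along a subsequence, the minimum of $z^\lambda-w$ over $C'$ is attained at a fixed state $i$. For $b\in K_i(C')$, we then have
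\[
g_i^{x_ib}-\beta_i+P_i^{x_ib}z^\lambda\ \geq\ g_i^{x_ib}-\beta_i+P_i^{x_ib}w+z_i^\lambda-w_i\ \geq\ z_i^\lambda+\kappa.
\]
For $b\in K_i(C)\setminus K_i(C')$, genericity gives $P_i^{x_ib}(C')<1$. So $P_i^{x_ib}\chi>\chi_i$, and $P_i^{x_ib}z^\lambda-z_i^\lambda\to+\infty$. It follows that $\lambda z_i^\lambda=R_i^C(z^\lambda)-z_i^\lambda\geq\kappa$ for small $\lambda$. This contradicts $\chi_i=\min\chi\leq0$.

Thus $C'$ is a trap, and $C'=C$ by minimality. So $\chi$ is constant and nonpositive. By \eqref{eq:disc}, for some small $\lambda$ the vector $z=z^\lambda$ satisfies $R_i^C(z)\leq z_i+\eps$ for all $i\in C$, which is the required conclusion.
\end{proof}

\end{document}
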